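# Linear $q^\pi$-Realizability Suffices for Minimax-Optimal, Horizon-Free Regret in Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online reinforcement learning (RL) in stochastic shortest path problems with linear function approximation. Earlier regret bounds for this problem require the transition kernel to be linear. We require only that the action-value function of every proper policy is linear in $d$ known features ($q^\pi$-realizability). We prove that regret $\tilde O(dB_\star\sqrt K+\mathrm{poly}(d)B_\star)$ is achievable over $K$ episodes without a simulator, where $B_\star$ bounds the optimal cost-to-go. The leading term matches the known lower bound, and the minimum cost enters only through logarithms. The same theorem gives the minimax rate for communicating average-reward problems, with no mixing or feature-excitation condition.

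## 1 Introduction and Overview of Results

In a stochastic shortest path (SSP) problem, a learner must reach a goal $K$ times at low total cost. Episodes have no fixed length. A regret bound is called *horizon-free* if hitting times and the inverse of the minimum cost $c_{\min}$ enter it only logarithmically. For tabular problems, horizon-free minimax bounds are known [Tarbouriech et al., 2021].

For large state spaces, the known results with linear features constrain the dynamics. Vial et al. [2022] and Chen et al. [2022] study linear Markov decision processes (MDPs), where the best horizon-free bound we know of is $\tilde O(d^{3.5}B_\star\sqrt K)$. Min et al. [2022] and Di et al. [2023] study linear mixture MDPs, where the whole kernel has $d$ parameters.

A weaker requirement than a linear MDP is that every policy has a linear action-value function [Du et al., 2020; Lattimore et al., 2020]. Weisz et al. [2023] showed that this suffices for online learning in fixed-horizon MDPs. Mhammedi [2025] gave an oracle-efficient learner, and Ke et al. [2026] an efficient one for deterministic dynamics. These works divide the states into stages and pay polynomially for the number of stages. Mhammedi [2025] lists the removal of the stage structure as an open problem. An SSP has no stages, and its suboptimal policies can have arbitrarily large values, so these results do not apply.

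We show that $q^\pi$-realizability suffices for horizon-free regret with leading term $\tilde O(dB_\star\sqrt K)$. This term is optimal, and it improves on the bound above even for linear MDPs.

Our theorem also covers the average-reward problem over $T$ steps. Earlier learners for that problem under $q^\pi$-realizability need every policy to mix quickly. They also need the features to be excited, either by all policies or by one known policy [Abbasi-Yadkori et al., 2019a,b; Wei et al., 2021]. We need neither condition, and we obtain the minimax rate in $d$, $T$ and the optimal bias span. Table 1 compares the results.

| Problem | Linear MDP | Linear $q^\pi$, prior work | Linear $q^\pi$, **this work** | Lower bound |
|---|---|---|---|---|
| SSP | $d^{3.5}B_\star\sqrt K$ [Chen et al., 2022] | none known to us | $dB_\star\sqrt K$ | $dB_\star\sqrt K$ [Min et al., 2022] |
| Average reward | $H\sqrt{d^3T}$ [Wei et al., 2021] | $\sqrt T$, given mixing and excitation [Wei et al., 2021] | $d\sqrt{HT}$ | $d\sqrt{HT}$ [Wu et al., 2022] |

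*Table 1: Leading terms of the regret, up to logarithms. $H$ bounds the span of the optimal bias.*

The result is purely statistical. One component of the learner is the optimal mixed strategy of a zero-sum game, which we do not know how to compute efficiently. We assume exact realizability, and our additive term carries a large power of $d$ that we have not optimized.

Section 2 gives a model that contains both problems, Section 3 states the results, and Section 4 describes the learner. The appendices contain the proofs.

## 2 Problem Setting

**Notation.** Let $[k]=\{1,\dots,k\}$ and $\mathrm{sp}(v)=\max v-\min v$. For a function $g$ on state-action pairs and a policy $\pi$, let $g(s,\pi)=\sum_a\pi(a|s)g(s,a)$. Entropy and information are measured in nats.

The state space $\mathcal S$ and the action space $\mathcal A$ are finite, and their sizes do not enter our bounds. At step $t$ the learner sees $S_t$ and picks $A_t$. The environment then draws $(C_t,Y_t,S_{t+1})$ from a law that depends only on $(S_t,A_t)$. Here $C_t\in[c_{\min},1]$ is a cost, with $c_{\min}>0$ known, and $Y_t\in\{0,1\}$ indicates that an episode has been completed.

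Write $c(s,a)$, $y(s,a)$ and $Pv(s,a)$ for the conditional means of $C_t$, $Y_t$ and $v(S_{t+1})$. We assume that $y\not\equiv0$ and that the MDP is *communicating*: each state can be reached from each other state under some policy. No bound on the time this takes is assumed.

An SSP fits this model by setting $Y_t=1$ and restarting whenever the goal is reached. An average-reward problem has $Y_t\equiv1$. Appendix B gives the details.

Let $\Pi$ be the set of stationary policies that give every action positive probability in every state. For $\pi\in\Pi$, the equations
$$q^\pi=c-\rho^\pi y+Pv^\pi,\qquad v^\pi=q^\pi(\cdot,\pi)\tag{1}$$
determine the long-run cost per episode $\rho^\pi$. They determine $v^\pi$ and $q^\pi$ up to a common additive constant (Appendix C.1).

### 2.1 Assumptions and Objective

The learner knows a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. Let $\mathcal F=\{\langle\phi(\cdot,\cdot),\theta\rangle:\theta\in\mathbb R^d\}$. After appending a coordinate if necessary, $\mathcal F$ contains the constants. We need no norm bounds on features or parameters.

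**Assumption 1 ($q^\pi$-Realizability).** $q^\pi\in\mathcal F$ for all $\pi\in\Pi$.

**Assumption 2 (Bounded Optimal Values).** The learner knows numbers $\bar\rho\ge1$ and $B$ such that the equations
$$q^\star=c-\rho^\star y+Pv^\star,\qquad v^\star=\min_aq^\star(\cdot,a)\tag{2}$$
have a solution with $0\le\rho^\star\le\bar\rho$ and $1+2\bar\rho+\mathrm{sp}(v^\star)\le B$.

The *gap* $\Delta^\star(s,a)=q^\star(s,a)-v^\star(s)$ then lies in $[0,B-\bar\rho]$.

The interaction starts in an arbitrary state and ends when $K$ episodes have been completed. The objective is to minimize the regret
$$\mathrm{Reg}_K=\sum_tC_t-K\rho^\star .$$

## 3 Results

Let $\delta\in(0,1)$. The notation $\tilde O$ hides polylogarithmic factors in $(d,B,K,1/c_{\min},1/\delta)$. The three statements below are proved in Appendix B.

**Theorem 1 (Regret).** There is a learner, depending only on $(\phi,\bar\rho,B,c_{\min},K,\delta)$, with the following guarantee. Under Assumptions 1 and 2, with probability at least $1-\delta$, it completes $K$ episodes and
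$$\mathrm{Reg}_K=\tilde O\big(d\sqrt{B\bar\rho K}+d^{65}B\big).$$

**Corollary 2 (Stochastic Shortest Path).** Consider an SSP with start state $s_1$, costs in $[c_{\min},1]$, and a goal that is reachable from every state. Suppose that every proper stationary policy, randomized or not, has its action-value function in $\mathcal F$. Let $B_\star\ge1$ be a known bound on the optimal cost-to-go $v^\star$. Then there is a learner whose total cost over $K$ episodes is, with probability at least $1-\delta$, at most
$$Kv^\star(s_1)+\tilde O\big(dB_\star\sqrt K+d^{65}B_\star\big).$$

**Corollary 3 (Average Reward).** Consider a communicating MDP with rewards in $[0,1]$ in which every $\pi\in\Pi$ has its differential action-value function in $\mathcal F$. Let $H\ge1$ be a known bound on the span of the optimal bias. Then there is a learner whose regret over $T$ steps is $\tilde O(d\sqrt{HT}+d^{65}H)$ with probability at least $1-\delta$.

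Both leading terms are optimal up to logarithms:

- For $d,B_\star\ge2$ and $K\gtrsim d^2$, Min et al. [2022] prove that every learner has expected regret $\Omega(dB_\star\sqrt K)$ on some SSP of the following form. There is one non-goal state, costs equal one, actions are $a\in\{\pm1\}^{d-1}$, and the probability of reaching the goal is affine in $a$.
- For $T\gtrsim d^2H$, Wu et al. [2022] prove a bound of $\Omega(d\sqrt{HT})$ for two-state MDPs of diameter $H$, and hence of span at most $H$. These have the same actions, rewards that depend only on the state, and transition probabilities affine in $a$.

In both families every $q^\pi(s,\cdot)$ is affine in $a$, so Assumption 1 holds with $O(d)$ features.

## 4 Learner and Background

Let $L=\lceil c_0\log(2dBK/(c_{\min}\delta))\rceil$ and $p=dL$. Call a quantity *moderate* if it is bounded by a fixed polynomial in $d,B,K,1/c_{\min},1/\delta$ and $L$. Only finitely many such polynomials occur below. We choose the universal constant $c_0$ so large that $L\ge1000$ and every moderate quantity that we use is at most $2^L$.

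### 4.1 From $q^\pi$-Realizability to Low Rank

Define the set of *decision states*
$$D=\{s:\ q^\pi(s,\cdot)\text{ is nonconstant for some }\pi\in\Pi\}.$$
Weisz et al. [2023] showed, by perturbing policies, that a fixed-horizon $q^\pi$-realizable MDP becomes linear once the states where actions barely matter are skipped. The next lemma is a version of this fact without stages (proof: Appendix C.1).

**Lemma 4 (Skipping).** Let Assumptions 1 and 2 hold.

1. $q^\star=\langle\phi,\theta^\star\rangle$ for some $\theta^\star$, and $\Delta^\star(s,\cdot)=0$ for $s\notin D$.
2. If $D\neq\emptyset$, there are distributions $P_D(\cdot|s,a)$ on $D$ such that $P_D(x|\cdot,\cdot)\in\mathcal F$ for each $x\in D$. Moreover, every $f:D\to[0,B]$ has an extension $h_f:\mathcal S\to[0,B]$ with
$$Ph_f(s,a)-h_f(s)=\mathbb 1\{s\in D\}\big(P_Df(s,a)-f(s)\big)\quad\text{for all }(s,a).$$

Here $P_D$ is the law of the next decision state. The bound on $h_f$ does not depend on how long that state takes to arrive, and this is what makes our result horizon-free.

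The learner does not know $D$. As in the offline learners of Tkachuk et al. [2024, 2025], we never try to identify the correct skipping rule. We evaluate all candidate rules on the same trajectories and keep those that pass a check which the correct rule is known to pass. Our check is given in Definition 6.

### 4.2 From Regret to Trials

For $\rho\in[0,\bar\rho]$ and $\epsilon\in[1/K,\bar\rho]$, set
$$M=p^{32},\qquad n=\Big\lceil\frac{p^{33}B}{\epsilon}+\frac{p^2L^8B\bar\rho}{M\epsilon^2}\Big\rceil,\qquad N=\lceil Mn/2\rceil.\tag{3}$$
A *$(\rho,\epsilon)$-trial* starts in the current state and tracks the *deficit* $\sum_t(C_t-\rho Y_t)$. It *fails* as soon as the deficit exceeds $200\epsilon N$. It *succeeds* if $N$ episodes are completed without failing. Since $c_{\min}>0$, a trial has bounded length.

**Proposition 5 (Trials).** Suppose that costs take values in $\{c_{\min},1\}$. For each $(\rho,\epsilon)$ there is a randomized strategy whose trial succeeds with probability at least $1/2$. This holds from every start state, in every MDP that satisfies Assumptions 1 and 2 with $\rho^\star\in[\rho,\rho+\epsilon]$.

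The proof is in Appendix A.3. Given these strategies, the learner searches for $\rho^\star$ from below.

> **Algorithm 1.** Set $\rho\gets0$ and $\epsilon\gets\bar\rho$. Repeat until $K$ episodes are complete:
>
> 1. Run $(\rho,\epsilon)$-trials with the strategy of Proposition 5, until one succeeds or $L$ have failed.
> 2. If one succeeded, set $\epsilon\gets\epsilon/2$. Otherwise set $\rho\gets\min\{\rho+\epsilon,\bar\rho\}$.

### 4.3 Our Strategy for a Trial

We use minimax duality, as in Bubeck et al. [2015]. It then suffices to succeed with probability $1/2$ when the MDP and the start state are drawn from a known, finitely supported prior on the class in Proposition 5. Fix such a prior, and set
$$\gamma=\epsilon n,\qquad\Lambda=p^9\gamma,\qquad\eta=p^{-7}\gamma,\qquad\sigma=\frac{\gamma\sqrt M}{pL^3},\qquad\tau=\Big\lceil\frac{\bar\rho n+\sigma+1}{c_{\min}}\Big\rceil,$$
$$\alpha=\frac1{4(p+1)\tau},\qquad\Gamma=2p\tau B,\qquad J=\lceil2\log_2p\rceil,\qquad m=2^JL .$$
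These quantities and their inverses are moderate. From (3) and $L\le p$,
$$B\le p^{-33}\gamma,\qquad\sigma\ge p^3\Lambda,\qquad\sigma^2\ge L^2B\bar\rho n,\qquad p\le m\le2p^3.\tag{4}$$

**Hypotheses.** Equip $\mathbb R^d$ with the seminorm $\|\theta\|=\max_{s,a,a'}\langle\phi(s,a)-\phi(s,a'),\theta\rangle$. Let $\mathcal W$ be the product of an $\alpha$-net of $\{\theta:\|\theta\|\le B\}$ and an $\alpha$-net of $[0,\epsilon]$. By the usual volume bound we may take $\log|\mathcal W|\le2p$. For $w=(\theta_w,b_w)\in\mathcal W$ define
$$\Delta_w(s,a)=\max_{a'}\langle\phi(s,a)-\phi(s,a'),\theta_w\rangle\in[0,B],\qquad D_w=\{s:\max_a\Delta_w(s,a)>\alpha\}.$$
Let $\pi_w$ be a deterministic policy with $\Delta_w(s,\pi_w(s))=0$ for all $s$.

To each MDP assign $w^\star\in\mathcal W$ whose two components are within $\alpha$ of $\theta^\star$ and of $\rho^\star-\rho$. By Lemma 4,
$$|\Delta_{w^\star}-\Delta^\star|\le\alpha,\qquad D_{w^\star}\subseteq D.\tag{5}$$

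**Blocks.** The strategy runs $M$ blocks of consecutive steps. It maintains a shrinking set of *live* hypotheses, which equals $\mathcal W_i$ during block $i$. For $E\subseteq\mathcal S$ and $u\in\mathcal W$, define the following sums over the steps of block $i$:
$$X_i^E(u)=\sum_t\mathbb 1\{S_t\in E\}\Delta_u(S_t,A_t),\qquad X_i=X_i^{\mathcal S},\qquad n_i=\sum_tY_t,\qquad Z_i=\sum_t(C_t-\rho Y_t).$$
Thus $X_i(u)$ is the regret that hypothesis $u$ attributes to block $i$. The learner can compute it for every $u$.

Let $\mathcal E(w)$ be the family of sets $D_w\setminus\bigcup_{w'\in G}D_{w'}$ with $G\subseteq\mathcal W$ and $|G|\le m$.

**Definition 6 (Novel Blocks).** The definition is by induction on $i$. Let $\mathcal L_i(w,E)$ be the space of functions of $u\in\mathcal W$ spanned by

- the $d$ coordinates of $\theta_u$, and
- the functions $X_k^E$, over the blocks $k<i$ that are novel for $w$.

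Block $i$ is *familiar* for $w$ if, for every $E\in\mathcal E(w)$, some $g\in\mathcal L_i(w,E)$ satisfies $|g|\le\Gamma$ on $\mathcal W$ and $|g-X_i^E|\le\eta$ on $\mathcal W_i$. Otherwise it is *novel* for $w$.

Below, $\nu$ denotes the posterior law of $w^\star$, given the current history and given that $w^\star$ is currently live. If the live set has posterior probability zero, or once the $M$ blocks are over, the strategy acts arbitrarily.

> **Algorithm 2 (Pruned Posterior Sampling).** Initially all hypotheses are live. For $i=1,\dots,M$:
>
> 1. **(R1)** While there is a state $s$ with $\nu\{w:s\in D_w\}\le2^{-J}$ and $\max_a\Delta_u(s,a)>1/\tau$ for some live $u$, remove all $w$ with $s\in D_w$. Call the resulting live set $\mathcal W_i$ and the resulting posterior $\nu_i$.
> 2. Draw $w_i\sim\nu_i$. Follow $\pi_{w_i}$ until **(a)** $n_i=n$, or **(b)** $\max_{u\in\mathcal W_i}X_i(u)\ge\Lambda$, or **(c)** $|Z_i|\ge\sigma$.
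> 3. **(R2)** If (b) occurred and now $\nu\{w:X_i(w)>p^5\gamma\}\le p^{-4}$, remove all $w$ with $X_i(w)>p^5\gamma$.
> 4. **(R3)** Remove all $w$ for which more than $p$ blocks have been novel.

By the stopping rules, a block has at most $\tau$ steps, and
$$|Z_i|\le2\sigma,\qquad X_k(u)\le\Lambda+B\quad\text{for all }k\le i\text{ and }u\in\mathcal W_i.\tag{6}$$

The removals rarely affect the true hypothesis (proof: Appendix C.2).

**Lemma 7 (Pruning).** On every history, (R1) fires at most $p$ times and (R2) at most $3p^3$ times. The probability that $w^\star$ is ever removed is at most $5/p$.

### 4.4 Why Not Knowing $D$ Costs Only Logarithms

Let $\chi_i=\mathbb 1\{w^\star\in\mathcal W_i\}$. Our main technical result is the following (proof: Appendix A.2).

**Lemma 8 (Total Gap).** $\ \mathbb E\sum_{i=1}^M\chi_iX_i(w^\star)\le4M\gamma$.

We first describe the idea informally. The analysis of Russo and Van Roy [2016] bounds the regret of posterior sampling in terms of the square root of a rank times an entropy. Here the entropy of $w^\star$ is about $d$. Each live hypothesis certifies rank about $d$, but only on its own set $D_w$. About $d$ such sets may be needed to cover all states that could matter. This gives rank $d^2$ and a factor $d^{3/2}$ in the regret.

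To do better, we sort the states by their posterior probability of belonging to $D_{w^\star}$.

- States where this probability exceeds $2^{-j}$ are covered by about $2^j$ posterior samples. They contribute rank about $2^jd$.
- At the other states, all gaps are determined by about $d$ linear functionals of $\theta^\star$. Each functional vanishes with probability at least $1-2^{-j}$. These states carry entropy only about $2^{-j}d$.

At every scale, rank times entropy is about $d^2$, which gives the factor $d$.

Measuring information about a coarsened parameter is due to Dong and Van Roy [2018], and summing over nested coarsenings appears in Asadi et al. [2018]. Our coarsenings are defined by relevance rather than by distance, and they change with the posterior.

## A Analysis of Algorithm 2

We analyze all $M$ blocks, without interrupting them when the trial ends. The auxiliary Lemmas 11 to 14 are in Appendix D.

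Let $\mathbb P_i$ and $\mathbb E_i$ condition on the history before block $i$ and on $\chi_i=1$. Given that history, $\chi_i$ depends only on the MDP. Under $\mathbb P_i$, the hypotheses $w_i$ and $w^\star$ are independent, and both have law $\nu_i$. Let $O_i$ consist of $w_i$ and the trajectory of block $i$.

### A.1 The Information Budget

Let $\mathrm{rel}_i(s)=\nu_i\{w:s\in D_w\}$. A *direction at $s$* is a vector $\psi=\phi(s,a)-\phi(s,a')$. Its *label* under $w$ is $\langle\psi,\theta_w\rangle/(2\alpha)$, rounded toward zero to an integer. The label is $0$ if $s\notin D_w$. If $w$ and $w'$ give the same label, then $|\langle\psi,\theta_w-\theta_{w'}\rangle|\le4\alpha$.

For each $j\in[J-1]$ we keep a list $\Psi_j$, which is initially empty. Just before $w_i$ is drawn, we repeat the following step as long as possible. Find a state $s$ with $\mathrm{rel}_i(s)\le2^{-j}$, a direction $\psi$ at $s$, and $w,w'\in\mathcal W$ that have equal labels on $\Psi_j$ but satisfy $|\langle\psi,\theta_w-\theta_{w'}\rangle|>1/\tau$. Then append $\psi$ to $\Psi_j$.

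Apply Lemma 12(2) to the functions $(w,w')\mapsto\langle\psi,\theta_w-\theta_{w'}\rangle$, with $R=d$ and $\lambda=4\alpha$. It shows that $|\Psi_j|\le p$ at all times.

Define maps on $\mathcal W_i$ as follows:

- $V_{i,0}(w)=w$;
- for $j\in[J-1]$, $V_{i,j}(w)$ is the vector of labels of $w$ on the current $\Psi_j\cup\dots\cup\Psi_{J-1}$;
- $V_{i,J}$ is constant.

Each map determines the next one. For $j\in[J]$ and $u,u'\in\mathcal W_i$,
$$\mathrm{rel}_i(s)\le2^{-j}\ \text{ and }\ V_{i,j}(u)=V_{i,j}(u')\quad\Longrightarrow\quad|\Delta_u(s,\cdot)-\Delta_{u'}(s,\cdot)|\le1/\tau.\tag{7}$$
For $j<J$ this holds because nothing more can be appended. For $j=J$ it holds by (R1).

Let $I_{i,j}$ be the mutual information between $V_{i,j}(w^\star)$ and $O_i$ under $\mathbb P_i$.

**Lemma 9.** $\mathbb E\sum_i\chi_iI_{i,0}\le2p$, and $\mathbb E\sum_i\chi_iI_{i,j}\le2^{1-j}pL$ for $0\le j<J$.

*Proof.* Fix $j$, and let $h_i$ be the entropy of $V_{i,j}(w^\star)$ under $\mathbb P_i$. Let $a_i$ be the sum of the $\mathbb P_i$-entropies of the labels added to $V_{i,j}$ just before block $i$.

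Observing $O_i$ lowers the expected entropy by $I_{i,j}$, and observing $\chi_{i+1}$ as well cannot raise it. Since $\chi_{i+1}\le\chi_i$, and entropy is nonnegative and subadditive,
$$\mathbb E[\chi_{i+1}h_{i+1}]\le\mathbb E[\chi_i(h_i-I_{i,j})]+\mathbb E[\chi_{i+1}a_{i+1}].$$
Also $I_{M,j}\le h_M$. Summing over $i$ gives
$$\mathbb E\sum_i\chi_iI_{i,j}\le\mathbb E[\chi_1h_1]+\mathbb E\sum_{i\ge2}\chi_ia_i .$$

For $j=0$, we have $a_i=0$ and $h_1\le\log|\mathcal W|\le2p$.

For $j\ge1$, we have $h_1\le a_1$. A label appended to $\Psi_k$ takes at most $B/\alpha+1$ values. At the time it is appended, it is nonzero with probability at most $2^{-k}$. Its entropy is therefore at most $2^{-k}\log\big(e2^k(B/\alpha+1)\big)\le2^{-k}L$. The total is at most $\sum_{k\ge j}p2^{-k}L\le2^{1-j}pL$. ∎

### A.2 The Gap of One Block

Let $R_j=2^{j+1}pL$ and
$$\beta_i=\frac1M+2m\big(\mathbb P_i(\text{block $i$ is novel for }w^\star)+I_{i,0}\big).$$

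**Lemma 10.**
$$\mathbb E_iX_i(w^\star)\le2\gamma+3\sigma\sum_{j=1}^J\sqrt{R_jI_{i,j-1}}+8p^3\Lambda\big(\sqrt{I_{i,0}}+\sqrt{\beta_i}\big).$$

*Proof.* All functions of hypotheses are restricted to the support of $\nu_i$. Write $\mathbb E_w$ for expectation over $w\sim\nu_i$. For a family $(f_w)$ of such functions, let $\|f\|_2^2=\mathbb E_w\mathbb E_u\,f_w(u)^2$. Define
$$\tilde X(u)=X_i(u)+b_un_i,\qquad F_w(u)=\mathbb E_i[\tilde X(u)\mid w_i=w],\qquad G_w(u)=\mathbb E_i[Z_i\mid w_i=w,\ w^\star=u].$$
By (6), $0\le\tilde X\le2\Lambda$.

Let $\mathsf E_j$ be conditional expectation given $V_{i,j}$ in $L^2(\nu_i)$, and let $\mathsf Q_j=\mathsf E_{j-1}-\mathsf E_j$. Each $\mathsf Q_j$ is an orthogonal projection, and $\sum_{j=1}^J\mathsf Q_jf=f-\mathbb E_uf(u)$.

**Step 1: Decomposition.** Let $t(w,u)$ be the total variation distance between the law of $O_i$ given $\{w_i=w,\ w^\star=u\}$ and its law given $\{w_i=w\}$. By Pinsker's inequality, $\mathbb E_w\mathbb E_u\,t(w,u)^2\le I_{i,0}$. Moreover,
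$$\big|\mathbb E_i[\tilde X(u)\mid w_i=w,\ w^\star=u]-F_w(u)\big|\le2\Lambda\,t(w,u).\tag{8}$$
Since $X_i(w_i)=0$, we have $F_w(w)\le\epsilon n=\gamma$. Hence
$$\mathbb E_iX_i(w^\star)\le\mathbb E_w\mathbb E_uF_w(u)+2\Lambda\sqrt{I_{i,0}}\le\gamma+2\Lambda\sqrt{I_{i,0}}+\sum_{j=1}^J\big|\mathbb E_w(\mathsf Q_jF_w)(w)\big|.\tag{9}$$

**Step 2: Rank at scale $j$.** For the analysis only, draw $u_1,\dots,u_m\sim\nu_i$ independently of each other and of everything else. Let $E_l=D_{u_l}\setminus\bigcup_{k<l}D_{u_k}$, which belongs to $\mathcal E(u_l)$. Let $\mathcal B$ be the event that at least one of the following holds:

- block $i$ is novel for some $u_l$;
- for some $j\in[J]$, the block visits a state with $\mathrm{rel}_i(s)>2^{-j}$ that lies outside $\bigcup_{l\le2^jL}E_l$.

Given the history, whether block $i$ is novel for $u$ is a function of $(O_i,u)$. The KL divergence from the law of $(O_i,w^\star)$ to the law of $(O_i,u_l)$ is $I_{i,0}$. By Lemma 14 and a union bound, the first alternative has probability at most $\beta_i-1/M$. The $u_l$ are independent of the block, so the second alternative has probability at most $J\tau e^{-L}\le1/M$.

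We may therefore fix values of $u_1,\dots,u_m$ for which $\mathbb P_i(\mathcal B)\le\beta_i$. Define
$$\mathcal N_j=\mathrm{span}\{u\mapsto b_u\}+\sum_{l\le2^jL}\mathcal L_i(u_l,E_l).$$
This space does not depend on $O_i$. By (R3), its dimension is at most $2^jLp+d+1\le R_j$.

Outside $\mathcal B$, write
$$\tilde X(u)=\Big(b_un_i+\sum_{l\le2^jL}X_i^{E_l}(u)\Big)+r(u).$$
By Definition 6, the bracket is uniformly within $m\eta$ of an element of $\mathcal N_j$. The remainder $r$ sums at most $\tau$ gaps, all at states with $\mathrm{rel}_i\le2^{-j}$. By (7), $r$ varies by at most $1$ on each level set of $V_{i,j}$, so $|\mathsf Q_jr|\le1$.

Thus, outside $\mathcal B$, the function $\mathsf Q_j\tilde X$ is uniformly within $2m\eta+1\le3m\eta$ of an element of $\mathsf Q_j\mathcal N_j$. On $\mathcal B$, it is uniformly within $2\Lambda$ of $0$.

Taking expectations given $w_i=w$ yields $\mathsf Q_jF_w=g_w+e_w$, where $g_w\in\mathsf Q_j\mathcal N_j$ and $\|e_w\|_\infty\le3m\eta+2\Lambda\,\mathbb P_i(\mathcal B\mid w_i=w)$. So
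$$\bar e:=\big(\mathbb E_w\|e_w\|_\infty^2\big)^{1/2}\le3m\eta+2\Lambda\sqrt{\beta_i}.$$
By Lemma 13,
$$\big|\mathbb E_w(\mathsf Q_jF_w)(w)\big|\le\sqrt{R_j}\,\|g\|_2+\bar e\le\sqrt{R_j}\big(\|\mathsf Q_jF\|_2+2\bar e\big).\tag{10}$$

**Step 3: Information at scale $j$.** In each MDP, (2) and optional stopping show that the sum of $C_t-\rho^\star Y_t-\Delta^\star(S_t,A_t)$ over the block has mean in $[-B,B]$, given the history and $w_i$. This sum differs from $Z_i-\tilde X(w^\star)$ by at most $2\tau\alpha\le1$. Together with (8), this gives
$$\|F-G\|_2\le2B+2\Lambda\sqrt{I_{i,0}}.$$

Next, $(\mathsf E_{j-1}G_w)(u)$ is the mean of $Z_i$ given $w_i=w$ and $V_{i,j-1}(w^\star)=V_{i,j-1}(u)$. The constant $\mathsf E_JG_w$ is the mean of $Z_i$ given only $w_i=w$. Since $|Z_i|\le2\sigma$, Pinsker's inequality gives
$$\|\mathsf Q_jG\|_2^2\le\|\mathsf E_{j-1}G-\mathsf E_JG\|_2^2\le8\sigma^2I_{i,j-1}.$$
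Therefore
$$\|\mathsf Q_jF\|_2\le3\sigma\sqrt{I_{i,j-1}}+2B+2\Lambda\sqrt{I_{i,0}}.\tag{11}$$

**Step 4: Combining.** Insert (10) and (11) into (9). We have $R_j\le4p^4$ and $J\le p$, so $\sum_j\sqrt{R_j}\le2p^3$. By (4), $2p^3(2B+6m\eta)\le\gamma$. The claim follows. ∎

*Proof of Lemma 8.* By (R3), at most $p+1$ blocks with $\chi_i=1$ are novel for $w^\star$. With Lemma 9 this gives
$$\mathbb E\sum_i\chi_i\beta_i\le1+2m(3p+1)\le p^5 .$$
Lemma 9 also gives $R_j\,\mathbb E\sum_i\chi_iI_{i,j-1}\le8p^2L^2$ for every $j\in[J]$.

Multiply the bound of Lemma 10 by $\chi_i$, sum over $i$, take expectations and apply the Cauchy–Schwarz inequality. This gives
$$\mathbb E\sum_i\chi_iX_i(w^\star)\le2M\gamma+9\sigma JpL\sqrt M+16p^3\Lambda\sqrt{Mp^5}.$$
Since $J\le L$, the second term is at most $9M\gamma/L$. The third term equals $16p^{-3/2}M\gamma$. Each is at most $M\gamma$. ∎

### A.3 Proof of Proposition 5

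Apply Lemma 11 with $U_t=C_t$, $U_t'=\rho^\star Y_t+\Delta^\star(S_t,A_t)$ and $h=v^\star-\min v^\star$. Starting from any stopping time, and for any fixed $\kappa\in(0,1]$, with probability at least $1-4e^{-L}$ all partial sums satisfy
$$\Big|\sum C_t-\sum U'_t\Big|\le\kappa\min\Big\{\sum C_t,\sum U_t'\Big\}+\frac{6BL}\kappa.\tag{12}$$

Fix a prior and run Algorithm 2. Consider four events.

1. The hypothesis $w^\star$ is never removed. By Lemma 7, this fails with probability at most $5/p$.
2. $\sum_i\chi_iX_i(w^\star)\le40M\gamma$. By Lemma 8 and Markov's inequality, this fails with probability at most $1/10$.
3. At most $M/4$ blocks have $\chi_i=1$, end by rule (b), and do not fire (R2). For such a block, the mean of $X_i(w^\star)$ given $\chi_i=1$ and the history through the block is at least $p^{-4}\cdot p^5\gamma=p\gamma$. By Lemma 8, the expected number of these blocks is at most $4M/p$. So the event fails with probability at most $16/p$.
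4. Inequality (12) holds from the start of every block with $\kappa=24BL/\sigma$, and from the start of the trial with $\kappa=\epsilon/\bar\rho$. This fails with probability at most $4(M+1)e^{-L}\le1/p$.

All four events hold with probability at least $1/2$. We show that the trial then succeeds.

Within a block, (5) and (6) give $\sum\Delta^\star(S_t,A_t)\le2\Lambda$. By (12) and (4),
$$|Z_i|\le\gamma+2\Lambda+\frac{24BL}\sigma(\bar\rho n+2\Lambda)+\frac\sigma4\le5\Lambda+\frac\sigma2<\sigma .$$
So rule (c) never ends a block. Rule (b) ends at most $M/4+3p^3\le M/2$ blocks. Hence at least $N$ episodes are completed.

Over all blocks, $\sum\Delta^\star(S_t,A_t)\le41M\gamma$. Also $6BL\bar\rho/\epsilon\le M\gamma$ by (3). So by (12), the deficit is at all times at most
$$M\gamma+41M\gamma+\frac\epsilon{\bar\rho}(\bar\rho Mn+41M\gamma)+M\gamma\le85M\gamma<200\epsilon N.$$
Thus the trial succeeds.

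It remains to remove the prior. A trial has bounded length, and each step has finitely many outcomes. So the set $\Sigma$ of deterministic strategies is finite. Each admissible pair of an MDP and a start state defines a vector in $[0,1]^\Sigma$ of success probabilities. We have shown that every convex combination of these vectors has a coordinate of at least $1/2$. The same then holds on their closed convex hull. By the minimax theorem, some distribution on $\Sigma$ has inner product at least $1/2$ with all of these vectors. ∎

## B Analysis of Algorithm 1

*Proof of Theorem 1.* First suppose that costs lie in $\{c_{\min},1\}$. For the analysis, let the last trial run to its end.

A *phase* is a period during which $\epsilon$ is constant. Except in the first phase, a value $\epsilon$ is used only if a trial with parameter $2\epsilon$ succeeded within $K$ episodes. By (3), this implies
$$\epsilon\ge1/K\qquad\text{and}\qquad\frac{p^2L^8B\bar\rho}{\epsilon}\le pL^4\sqrt{8B\bar\rho K}.\tag{13}$$
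In particular, there are at most $L$ phases.

Consider the first $805L^2$ trials. By Proposition 5 and a union bound, with probability at least $1-\delta/2$ both of the following hold among them.

- No round of Algorithm 1 with $\rho^\star\in[\rho,\rho+\epsilon]$ has $L$ failures.
- Inequality (12) holds from the start of each trial with $\kappa=\epsilon/\bar\rho$.

By the first property, $\rho\le\rho^\star$ throughout. A successful trial has $\sum C_t\le(\rho+200\epsilon)N$. By the second property,
$$\rho^\star N\le(1+\epsilon/\bar\rho)(\rho+200\epsilon)N+6BL\bar\rho/\epsilon\le(\rho+402\epsilon)N.$$
So every phase starts with $\rho^\star\le\rho+804\epsilon$ and contains at most $805L$ trials. The interaction therefore ends within the trials considered.

Because $\rho\le\rho^\star$, the regret of any initial segment of a trial is at most its deficit. The deficit is at most
$$200\epsilon N+1\le201\big(2p^{65}B+p^2L^8B\bar\rho/\epsilon\big).$$
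In the first phase, the second term in the bracket is at most $p^{65}B$. Over the later phases it forms a geometric sequence whose last term is bounded by (13). Summing over trials and phases,
$$\mathrm{Reg}_K=O\big(pL^5\sqrt{B\bar\rho K}+L^2p^{65}B\big).$$

For general costs, feed the learner an unbiased random rounding of $C_t$ to $\{c_{\min},1\}$. The mean costs do not change, so neither do the assumptions. Apply Lemma 11 to the true and the rounded costs, with $h\equiv0$, $\ell=L$ and $\kappa=\min\{1,\sqrt{B/(\bar\rho K)}\}$. With probability at least $1-\delta/2$, the two totals differ by at most a constant times the bound above. ∎

*Proof of Corollary 2.* Whenever the goal is reached, set $Y_t=1$ and draw $S_{t+1}$ from $\mu_0=(1-\zeta)\delta_{s_1}+\zeta\,\mathrm{Unif}(\mathcal S)$, where $\zeta=\delta/(2KB_\star)$. The resulting MDP is communicating.

Every $\pi\in\Pi$ is proper, and its SSP value functions solve (1) with $\rho^\pi=\mathbb E_{\mu_0}v^\pi$. The optimal SSP values satisfy Bellman's equation [Bertsekas and Tsitsiklis, 1991], so they solve (2) with $\rho^\star=\mathbb E_{\mu_0}v^\star$. Apply Theorem 1 with $\bar\rho=B_\star$, $B=4B_\star$ and failure probability $\delta/2$.

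Now run the same learner with restarts at $s_1$. This changes the law of the interaction by at most $K\zeta\le\delta/2$ in total variation. It changes the benchmark by at most $K\zeta B_\star\le1$. ∎

*Proof of Corollary 3.* Take $Y_t\equiv1$, $K=T$ and $C_t=1-r_t/2$, where $r_t$ is the reward. Equation (2) is then the average-cost optimality equation, which has a solution in communicating MDPs [Puterman, 1994]. Apply Theorem 1 with $c_{\min}=1/2$, $\bar\rho=1$ and $B=3+H$. The regret in rewards is twice the regret in costs. ∎

## C Missing Proofs from Section 4

### C.1 Proof of Lemma 4

For $z=(v,\rho)\in\mathbb R^{\mathcal S}\times\mathbb R$ define the linear maps
$$\mathsf Gz=Pv-\rho y,\qquad\mathsf T_\pi z=v-(\mathsf Gz)(\cdot,\pi).$$
The chain of any $\pi\in\Pi$ is irreducible. If $\mathsf T_\pi z=0$, integrating against its stationary law gives $\rho=0$. Then $v$ is harmonic, and hence constant. So $\mathsf T_\pi$ has kernel $\mathrm{span}\{(\mathbf 1,0)\}$ and is onto.

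Equation (1) says that $z^\pi=(v^\pi,\rho^\pi)$ solves $\mathsf T_\pi z=c(\cdot,\pi)$, and that $q^\pi=c+\mathsf Gz^\pi$. We fix $v^\pi$ to be zero at one state. By Cramer's rule, $q^\pi$ is then a rational function of $\pi$.

Define the linear space
$$\mathcal U=\{z=(v,\rho):\ \mathsf Gz\in\mathcal F,\ \text{ and }\ \mathsf Gz(s,a)=v(s)\text{ for all }s\notin D,\ a\in\mathcal A\}.$$
It contains $(\mathbf 1,0)$ and every difference $z^{\pi'}-z^\pi$ with $\pi,\pi'\in\Pi$.

For each $x\in D$, some difference $q^\pi(x,a)-q^\pi(x,a')$ is a nonzero rational function of $\pi$. A finite product of such functions is nonzero. So we can fix $\pi\in\Pi$ for which $q^\pi(x,\cdot)$ is nonconstant at every $x\in D$.

Given $x\in D$, choose $\pi'\in\Pi$ that differs from $\pi$ only at $x$ and has $q^\pi(x,\pi')\ne q^\pi(x,\pi)$. The function
$$\mathsf T_\pi(z^{\pi'}-z^\pi)=q^{\pi'}(\cdot,\pi')-q^{\pi'}(\cdot,\pi)$$
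vanishes off $x$. If it also vanished at $x$, then $z^{\pi'}-z^\pi$ would lie in the kernel. Then $q^{\pi'}-q^\pi$ would be constant, which contradicts the choice of $\pi'$.

Thus $\mathsf T_\pi\mathcal U$ contains every function supported on $D$. Since $\mathcal U$ also contains the kernel of $\mathsf T_\pi$,
$$\mathsf T_\pi z=0\text{ off }D\quad\Longrightarrow\quad z\in\mathcal U.\tag{14}$$

**Second claim.** Let $h_f(s)$ be the expected value of $f$ at the first state of $D$ that $\pi$ visits from $s$, counting $s$ itself. By (14), $(h_f,0)\in\mathcal U$. So $Ph_f\in\mathcal F$, and $Ph_f(s,a)=h_f(s)$ for all $s\notin D$ and all $a$. The claim follows with $P_D(x|s,a)=Ph_{\mathbb 1_x}(s,a)$, for which $P_Df=Ph_f$.

**First claim.** Let $z=(u,b)=(v^\star,\rho^\star)-z^\pi$, so that $q^\star=q^\pi+\mathsf Gz$. It suffices to show that $z\in\mathcal U$. By (2), $u(s)=\min_a\mathsf Gz(s,a)$ for $s\notin D$.

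Let $\pi^\star$ be a deterministic policy that is greedy for $q^\star$. Suppose that it has a recurrent class disjoint from $D$, with stationary state-action law $\mu$. Off $D$ we have $v^\pi=c-\rho^\pi y+Pv^\pi$ for every action. Integrating gives $\rho^\pi\mu(y)=\mu(c)>0$, so $\mu(y)>0$.

If $D=\emptyset$, such a class exists. Integrating $u=\mathsf Gz(\cdot,\pi^\star)$ against $\mu$ gives $b=0$. Then $u\le Pu(\cdot,\pi)$, so $u$ is constant by irreducibility. Hence $z\in\mathcal U$.

If $D\ne\emptyset$, the policy $\pi$ hits $D$ almost surely. So for any scalar $b'$ and any prescribed values of $v$ on $D$, the equation $\mathsf T_\pi(v,b')=0$ can be solved off $D$. By (14), the solution has $(v,b')\in\mathcal U$.

Taking $b'=1$ and integrating $v=Pv-y$ against $\mu$ would give $\mu(y)=0$. Hence no such recurrent class exists, and $\pi^\star$ also hits $D$ almost surely.

Finally, take $(v,b)\in\mathcal U$ with $v=u$ on $D$. Then $u-v$ vanishes on $D$ and is harmonic for $\pi^\star$ off $D$. So $u=v$, and $z\in\mathcal U$. ∎

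### C.2 Proof of Lemma 7

**Rule (R1).** The $k$-th firing provides a direction $\psi_k$ at its state and a live hypothesis $u_k$ with $\langle\psi_k,\theta_{u_k}\rangle>1/\tau$. Since $u_k$ survived the earlier firings, $|\langle\psi_l,\theta_{u_k}\rangle|\le\alpha$ for $l<k$. By Lemma 12(2) with $R=d$ and $\lambda=\alpha$, there are at most $p$ firings.

**Rule (R2).** Suppose that it fires at blocks $i_1<i_2<\cdots$. Choose $u_j\in\mathcal W_{i_j}$ with $X_{i_j}(u_j)\ge\Lambda$. Since $u_j$ survived the earlier firings, $X_{i_k}(u_j)\le p^5\gamma$ for $k<j$.

Go through the indices $j$ in *decreasing* order. *Select* $j$ if $\max_a\Delta_{u_j}(s,a)>1/\tau$ at some state $s$ that lies outside $D_{u_l}$ for all previously selected $l$. Apply Lemma 12(2) to the functions $\psi\mapsto\langle\psi,\theta_{u_l}\rangle$ on the set of all directions, with $R=d$ and $\lambda=\alpha$. It shows that at most $p$ indices are selected.

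For each selected $l$, let
$$E_l=D_{u_l}\setminus\bigcup_{l'>l,\ l'\text{ selected}}D_{u_{l'}}\in\mathcal E(u_l),\qquad\mathcal L_l=\mathcal L_{i_l}(u_l,E_l).$$
By (R3), $\dim\mathcal L_l\le p+d\le2p$.

For $k<l$ there is $g_{kl}\in\mathcal L_l$ that is bounded by $\Gamma$ and is within $\eta$ of $X_{i_k}^{E_l}$ on $\mathcal W_{i_k}$. If block $i_k$ is familiar for $u_l$, this is the definition. If it is novel, take $X_{i_k}^{E_l}$ itself.

For unselected $k$ and $j$, define
$$f_k(j)=\sum_{l>\max\{j,k\},\ l\text{ selected}}g_{kl}(u_j).$$
Each $f_k$ is a sum, over selected $l$, of functions $j\mapsto\mathbb 1\{j<l\}\,g(u_j)$ with $g\in\mathcal L_l$. So the $f_k$ lie in a space of dimension at most $2p^2$, and they are bounded by $p\Gamma$.

If $j$ is unselected, then $\Delta_{u_j}\le1/\tau$ outside the disjoint sets $E_l$ with $l>j$. Also $u_j\in\mathcal W_{i_k}$ for $k\le j$. Hence
$$|f_k(j)-X_{i_k}(u_j)|\le p\eta+1\le p^5\gamma\qquad\text{for }k\le j.$$
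It follows that $|f_k(j)|\le2p^5\gamma$ for $k<j$, while $f_j(j)\ge(p^9-p^5)\gamma$.

By Lemma 12(2) with $R=2p^2$ and $\lambda=2p^5\gamma$, at most $2p^2L$ indices are unselected. So (R2) fires at most $2p^2L+p\le3p^3$ times.

**Rule (R3).** Fix an MDP. If $D=\emptyset$, then $D_{w^\star}=\emptyset$ and no block is novel for $w^\star$. Otherwise define the measure
$$\mu_i=\sum_{t\in\text{block }i}\mathbb 1\{S_t\in D\}\,P_D(\cdot|S_t,A_t).$$
By Lemma 4, all $\mu_i$ lie in one subspace of $\mathbb R^D$ of dimension at most $d$. Also $\|\mu_i\|_1\le\tau$.

For $E\in\mathcal E(w^\star)$ and $u\in\mathcal W$, let
$$\bar X_i^E(u)=\sum_{x\in E}\mu_i(x)\,\Delta_u(x,\pi_{w_i}(x)).$$
By (5), $E\subseteq D$. Put $f(x)=\mathbb 1\{x\in E\}\Delta_u(x,\pi_{w_i}(x))$. From the start of block $i$, apply Lemma 11 with
$$U_t=f(S_t),\qquad U_t'=\mathbb 1\{S_t\in D\}P_Df(S_t,A_t),\qquad h=h_f,\qquad\kappa=p^{-18},\qquad\ell=p^5 .$$
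There are at most $M(|\mathcal W|+1)^{m+1}\le e^{p^5}/(4p)$ triples $(i,E,u)$. So with probability at least $1-1/p$, all of them satisfy
$$|X_i^E(u)-\bar X_i^E(u)|\le p^{-18}X_i^E(u)+6p^{23}B.\tag{15}$$

Assume (15). Suppose that $\|\mu_i-\sum_kc_k\mu_k\|_1\le1$, where $c_k\in\{0,\pm1\}$ and $k$ ranges over at most $p$ earlier blocks that are novel for $w^\star$. We claim that block $i$ is familiar for $w^\star$.

Fix $E\in\mathcal E(w^\star)$. The function
$$\xi(u)=\sum_kc_k\sum_{x\in E}\mu_k(x)\big\langle\phi(x,\pi_{w_i}(x))-\phi(x,\pi_{w_k}(x)),\theta_u\big\rangle$$
is linear in $\theta_u$. Since $\Delta_u(x,a)-\Delta_u(x,a')=\langle\phi(x,a)-\phi(x,a'),\theta_u\rangle$, we have
$$\Big|\bar X_i^E-\sum_kc_k\bar X_k^E-\xi\Big|\le B .$$
The function $g=\sum_kc_kX_k^E+\xi$ lies in $\mathcal L_i(w^\star,E)$ and is bounded by $2p\tau B=\Gamma$. On $\mathcal W_i$, the inequalities (15), (6) and (4) give
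$$|g-X_i^E|\le(p+1)(2p^{-18}\Lambda+6p^{23}B)+B\le\eta .$$
This proves the claim.

If $p+1$ blocks were novel for $w^\star$, their measures would therefore contradict Lemma 12(1) with $R=d$ and $\lambda=1$. So (R3) removes $w^\star$ with probability at most $1/p$.

**Conclusion.** Given the history, and given that $w^\star$ is live, a firing of (R1) removes it with probability at most $2^{-J}\le p^{-2}$. A firing of (R2) removes it with probability at most $p^{-4}$. The total probability of removal is at most $p\cdot p^{-2}+3p^3\cdot p^{-4}+1/p=5/p$. ∎

## D Useful Results

**Lemma 11 (Multiplicative Concentration).** Let $(\mathcal H_t)$ be a filtration to which $(S_t,A_t)$ is adapted. Let $U_t,U_t'\in[0,B]$ be $\mathcal H_{t+1}$-measurable, and let $h:\mathcal S\to[0,B]$ satisfy
$$\mathbb E[U_t-U_t'+h(S_{t+1})\mid\mathcal H_t]=h(S_t).$$
Then for $\kappa\in(0,1]$ and $\ell>0$, with probability at least $1-4e^{-\ell}$, all partial sums satisfy
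$$\Big|\sum U_t-\sum U_t'\Big|\le\kappa\min\Big\{\sum U_t,\sum U_t'\Big\}+\frac{6B\ell}\kappa.$$

*Proof.* Let $\zeta=\kappa/(4B)$, $\zeta'=\zeta/(1+\kappa/2)$ and $x=1+\zeta h(S_{t+1})$. We have $x+\zeta U_t\le1+\kappa/2$ and $x+\zeta U_t-\zeta U_t'\ge1-\kappa/4$. Bounding the derivative of the logarithm gives
$$\log\frac{x+\zeta U_t-\zeta U_t'}{x}\ge\frac{\zeta U_t}{1+\kappa/2}-\frac{\zeta U_t'}{1-\kappa/4}\ge\zeta'\big(U_t-(1+\kappa)U_t'\big).$$
Hence
$$(1+\zeta h(S_{k+1}))\exp\Big(\zeta'\sum_{t\le k}\big(U_t-(1+\kappa)U_t'\big)\Big)$$
is a nonnegative supermartingale with initial value at most $2$. By Ville's inequality, with probability at least $1-2e^{-\ell}$, all partial sums satisfy $\sum U_t\le(1+\kappa)\sum U_t'+\ell/\zeta'$. Here $\ell/\zeta'\le6B\ell/\kappa$. For the other direction, exchange $U$ with $U'$ and replace $h$ by $B-h$. ∎

The next lemma is a pigeonhole form of the volumetric argument used by Jiang et al. [2017].

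**Lemma 12 (Packing).** Let $f_1,f_2,\dots$ have norm at most $\Gamma'$ in a normed space of dimension at most $R$. Let $R$ and $\Gamma'/\lambda$ be moderate. The sequence has at most $RL$ terms if either of the following holds.

1. Each $f_k$ is at distance more than $\lambda$ from every sum $\sum_{l<k}c_lf_l$ with $c_l\in\{0,\pm1\}$.
2. The $f_k$ are functions under the supremum norm, and there are points $x_k$ with $|f_k(x_k)|>(RL+1)\lambda$ and $|f_l(x_k)|\le\lambda$ for all $l<k$.

*Proof.* Suppose not, and keep the first $k=RL+1$ terms. For these terms, condition 2 implies condition 1. Under condition 1, the $2^k$ subset sums are pairwise more than $\lambda$ apart: consider the last index at which two subsets differ. All of these sums lie in the ball of radius $k\Gamma'$. Comparing volumes gives $2^k\le(1+2k\Gamma'/\lambda)^R\le2^{RL}$, a contradiction. ∎

**Lemma 13 (Decoupling; cf. Russo and Van Roy, 2016).** Let $\nu$ be finitely supported, and let the functions $g_w$ lie in a subspace of $L^2(\nu)$ of dimension at most $R$. Then
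$$|\mathbb E_{w\sim\nu}\,g_w(w)|\le\sqrt R\,\big(\mathbb E_{w\sim\nu}\|g_w\|_{L^2(\nu)}^2\big)^{1/2}.$$

*Proof.* For an orthonormal basis $(e_r)$ of the subspace, $|g_w(w)|\le\|g_w\|_{L^2(\nu)}\big(\sum_re_r(w)^2\big)^{1/2}$. Take expectations and apply the Cauchy–Schwarz inequality. ∎

**Lemma 14 (Change of Measure).** For distributions $Q,Q'$ on a finite set and any event $A$,
$$Q'(A)\le2Q(A)+2\,\mathrm{KL}(Q\|Q').$$

*Proof.* The triangle inequality gives $\sqrt{Q'(A)}\le\sqrt{Q(A)}+\|\sqrt Q-\sqrt{Q'}\|_2$. Square both sides and use the standard bound $\|\sqrt Q-\sqrt{Q'}\|_2^2\le\mathrm{KL}(Q\|Q')$. ∎
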